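\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{\lVert#1\rVert_{r}}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gq}{\mathcal{G}_{\mathrm{quad}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}_1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
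\DeclareMathOperator{\diag}{diag}

\title{Accelerated gradient with dyadic control variates:\\ optimal complexity and a criterion for linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced methods converge linearly on strongly convex finite sums. We determine when linear convergence is possible for an expectation over a known continuous distribution. Suppose that the gradient and its increments in the design are approximated by $m$ basis functions of the random parameter with relative error $e^{-\lambda_m}$, where $\lambda_m$ grows at least like a power of $m$ on every scale. For quadratic problems with condition number $\kappa$, and for a family of bases that includes the Legendre polynomials, we prove that the optimal number of gradient evaluations for accuracy $\epsilon\lesssim1/\kappa$ is of order
\[
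\Big(\sqrt\kappa+\sum_{m:\,\lambda_m\le\log(1/\epsilon)}\frac1{\lambda_m}\Big)\log\frac1\epsilon .
\]
The lower bound covers all adaptive randomized algorithms, and the same order in $\epsilon$ holds for non-quadratic problems. Hence linear convergence is attainable if and only if $\sum_m1/\lambda_m<\infty$. For one analytic parameter the series diverges, and the best possible error after $n$ evaluations is $\exp(-\Theta(n/\log n))$. For two or more analytic parameters, a quadratic problem costs as much as one deterministic solve plus one quadrature.
\end{abstract}

\section{Introduction}

We study the number of gradient evaluations needed to solve
\begin{equation}\label{eq:prob}
\min_{u\in U}J(u):=\E_{Y\sim\rho}[g(u,Y)],
\end{equation}
where $U$ is a Hilbert space, $J$ is smooth and strongly convex with condition number $\kappa$, and the distribution $\rho$ is known. An algorithm may evaluate $\nabla g(u,y)$ at any design $u$ and parameter $y$. In PDE-constrained optimization under uncertainty, each evaluation takes a state solve and an adjoint solve, and these dominate the work.

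Write $N=\log(1/\epsilon)$ for a relative tolerance $\epsilon$. Without uncertainty, an accelerated gradient method uses $O(\sqrt\kappa N)$ evaluations. If the gradient is analytic in $d$ bounded parameters, a Gauss rule of accuracy $\epsilon$ has $O(N^d)$ nodes, and applying it at every iteration multiplies the two costs. We ask whether the costs can be added instead, and whether the error can decay exponentially in the number of evaluations, as it does for finite sums.

\subsection{Parametric regularity in stochastic optimization}

SVRG \cite{svrg} and SAGA \cite{saga} converge linearly at a rate that depends on the number of terms in the sum. Martin and Nobile \cite{mn} analyze SAGA and conjugate gradients on a Gauss discretization of \eqref{eq:prob}. For fixed $\kappa$, their estimates give $O(N^{d+1})$ evaluations. Sharper bounds for long sums \cite{hannah} save a factor of order $\log N$.

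Our starting point is the SG-LSCV method of Nobile, Raviola and Schaeffer \cite{nrs}, which avoids a fixed discretization by fitting a least-squares control variate to stored gradients. If $m$ basis functions approximate $\nabla g(u^*,\cdot)$ with error $O(e^{-\eta m})$, where $u^*$ is the minimizer, they obtain an error $\exp(-cn^{1/3})$ after $n$ evaluations, that is, work $O(N^3)$. They give no lower bound.

For finite smoothness, Geiersbach, Pflug and Uihlein \cite{cargo} recently showed that the minimax rate for jointly Lipschitz gradients has the same exponent as the integration problem; see also \cite{jms} for H\"older gradients. There the cost of integration grows geometrically with $N$, so the last digits dominate. When quadrature converges spectrally, all scales of accuracy can contribute, and it is no longer clear that optimization is as cheap as integration.

\subsection{Summary of main contributions}

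We assume that $m$ basis functions approximate both $\nabla g(u^*,\cdot)$ and the increments $\nabla g(u,\cdot)-\nabla g(u',\cdot)$ with relative error $e^{-\lambda_m}$. The condition on increments is not required in \cite{nrs}, but it holds in both of the control problems considered there. Let $\Sigma(N)=1+\sum_{\lambda_m\le N}1/\lambda_m$. Under the assumptions of Section~\ref{sec:class}, we prove the following.
\begin{enumerate}
\item An accelerated gradient method with dyadic control variates (AG-DCV) solves quadratic problems with $O((\sqrt\kappa+\Sigma(N))N)$ evaluations. For non-quadratic problems, the term $\sqrt\kappa$ is multiplied by a factor polylogarithmic in $\kappa$ (Theorem~\ref{thm:upper}).
\item Every randomized algorithm needs $\Omega((\sqrt\kappa+\Sigma(N))N)$ evaluations, already for quadratic problems (Theorem~\ref{thm:lower}). This is the main result. It shows that the $m$-th basis function costs $N/\lambda_m$ evaluations and that these costs add up, even though every evaluation carries information about all basis functions.
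\item Linear convergence is attainable if and only if $\sum_m1/\lambda_m<\infty$. If the series diverges, every algorithm converges sublinearly on some fixed quadratic problem (Corollary~\ref{cor:criterion}).
\item For quadratic problems that are analytic in $d$ parameters, the complexity is of order $\sqrt\kappa N+N\log N$ if $d=1$ and $\sqrt\kappa N+N^d$ if $d\ge2$ (Corollary~\ref{cor:holo}). Thus for $d=1$ optimization is strictly harder than integration, even for bounded $\kappa$.
\end{enumerate}

\subsection{Other related approaches}

Hierarchies of gradient differences appear in MICE \cite{mice} and in nested variance reduction \cite{snvrg}. Our dyadic schedule of accuracies follows binary cascade iterative refinement \cite{kielbasinski} and relaxed multiplication \cite{hoeven}. The stability analysis uses ideas from \cite{slb,lrp}. When accuracy has an algebraic price, multilevel methods can optimize at the cost of one accurate gradient \cite{vbv,pj}. The lower bound of \cite{pj} concerns an oracle that charges for accuracy. Our oracle is exact and its answers may be recombined freely, so a different argument is needed.

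The lower bound $\Omega(\sqrt\kappa N)$ for randomized algorithms is known \cite{dem,shamir}; the new term is $N\Sigma(N)$. Our hard instance builds on Nesterov's tridiagonal example \cite{nesterov} and on conditioning arguments for random matrices as in \cite{bhsw}. Converting a cubature rule into a low-rank Gram matrix is a classical device \cite{stroud}. Our rank estimate uses exponential conjugation in the manner of Combes and Thomas \cite{ct}, and its sum over scales has an analogue in cell-probe bounds for online convolution \cite{cj}.

\subsection{Organization of the paper}

Section~\ref{sec:alg} defines the problem class and the algorithm. Sections~\ref{sec:conv} and~\ref{sec:lower} prove the upper and the lower bound, and can be read independently. Section~\ref{sec:cons} derives the criterion for linear convergence and treats analytic problems. Two elementary lemmas are proved in the appendices.

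\section{The AG-DCV algorithm}\label{sec:alg}

\subsection{Problem class and cost model}\label{sec:class}

Let $U$ be a real, separable, infinite-dimensional Hilbert space and $\rho$ a probability measure on a Borel set $\Gamma\subseteq\R^d$. Let $\phi_1\equiv1,\phi_2,\dots$ be real functions defined everywhere on $\Gamma$ and orthonormal in $L^2_\rho(\Gamma)$. Set $\mathcal V_m=\spn\{\phi_1,\dots,\phi_m\}$ and
\[
e_m(\psi)=\min_{v\in\mathcal V_m\otimes U}\norm{\psi-v}_{L^2_\rho(\Gamma;U)} .
\]
We take $g$ measurable and Fr\'echet differentiable in $u$, with $g(u,\cdot)$ integrable, $\nabla g(u,\cdot)\in L^2_\rho(\Gamma;U)$ and $\nabla J(u)=\E[\nabla g(u,Y)]$. Fix $\alpha,L,R>0$ and a sequence $1\le\lambda_1\le\lambda_2\le\cdots$, and put $\kappa=L/\alpha$.

\begin{assumption}[Convexity and smoothness]\label{as:cvx}
$J$ is $\alpha$-strongly convex and its minimizer satisfies $\norm{u^*}\le R$. Each $\nabla g(\cdot,y)$ is $\ell(y)$-Lipschitz, with $\E[\ell(Y)^2]\le L^2$.
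\end{assumption}

\begin{assumption}[Parametric regularity]\label{as:reg}
For all $m\ge1$ and $u,u'\in U$,
\[
e_m(\nabla g(u^*,\cdot))\le LRe^{-\lambda_m},\qquad
e_m(\nabla g(u,\cdot)-\nabla g(u',\cdot))\le Le^{-\lambda_m}\norm{u-u'}.
\]
\end{assumption}

Let $\G$ be the class of all such $g$, and $\Gq$ the subclass with $\nabla g(u,y)=A(y)u-b(y)$ for bounded self-adjoint operators $A(y)$. Throughout, we impose the following condition on the rates and the basis.

\begin{assumption}[Spectral approximation spaces]\label{as:spaces}
There is an integer $Q\ge2$ such that, for every $m$:
\begin{enumerate}
\item[(a)] $\lambda_{Qm}\ge2\lambda_m$;
\item[(b)] for $a,b\le m$, the pointwise product $\phi_a\phi_b$ lies in $\mathcal V_{Qm}$, and $\norm{\phi_a\phi_b}_{L^2_\rho}\le e^{Q\lambda_m}$.
\end{enumerate}
\end{assumption}

Part (b) is used only for the lower bound. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $Q$. For $x\ge0$ define
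\[
M(x)=\min\{m:\lambda_m>x\}=1+\#\{m:\lambda_m\le x\},\qquad
\Sigma(x)=1+\sum_{m:\,\lambda_m\le x}\frac1{\lambda_m}.
\]

\begin{lemma}\label{lem:M}
For $x\ge0$ we have $M(2x)\le QM(x)$ and $\Sigma(2x)\le Q^2\Sigma(x)$. For $x\ge1$ we have $M(x)\le x\Sigma(x)$ and $M(x)\le Cx^{\log_2Q}$. Moreover, $\log m\le C\lambda_m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:M}.
\end{proof}

\begin{example}[Legendre polynomials]\label{ex:leg}
Let $\rho$ be uniform on $[-1,1]^d$ and list the tensorized Legendre polynomials by total degree. For $a,b\le m$, counting dimensions gives $\phi_a\phi_b\in\mathcal V_{3^dm}$, and $\norm{\phi_a}_{L^\infty}^2\le C_dm$. Since $\log m\le C\lambda_m$, part (b) follows from (a) after enlarging $Q$.
\end{example}

\begin{example}[Hermite polynomials]
For Gaussian $\rho$ on $\R^d$, hypercontractivity bounds the $L^4_\rho$ norm of a normalized polynomial of degree $j$ by $3^{j/2}$. In this case (b) follows from (a), again with a larger $Q$, if $\inf_m\lambda_mm^{-1/d}>0$.
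\end{example}

An \emph{algorithm with $n$ evaluations} chooses $(v_i,y_i)\in U\times\Gamma$ for $i=1,\dots,n$, receives $g(v_i,y_i)$ and $\nabla g(v_i,y_i)$, and returns $\hat u\in U$. Each choice is an arbitrary measurable function of the earlier answers and a random seed. The complexity $\W(\epsilon;\G)$ is the least $n$ for which some algorithm achieves $\E\norm{\hat u-u^*}^2\le\epsilon^2R^2$ for every $g\in\G$. We work in the range
\begin{equation}\label{eq:range}
\kappa\ge36,\qquad N=\log(1/\epsilon)\ge\max\{8,\log\kappa\}.
\end{equation}
In all proofs we normalize $L=R=1$ by passing to $g(Ru,y)/(LR^2)$.

\subsection{Review of determinantal quadrature}

We use the rule of Ermakov and Zolotukhin \cite{ez}. Draw $(Y_1,\dots,Y_m)$ with density $\frac1{m!}\det[\phi_a(y_i)]_{a,i\le m}^2$ with respect to $\rho^{\otimes m}$. Let $\mathcal I_m[\psi]$ be the mean of the element of $\mathcal V_m\otimes U$ that interpolates $\psi$ at these points.

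\begin{lemma}[\cite{ez}]\label{lem:ez}
For every $\psi\in L^2_\rho(\Gamma;U)$, we have $\E\norm{\mathcal I_m[\psi]-\int\psi\,d\rho}^2\le e_m(\psi)^2$.
\end{lemma}
\begin{proof}
By expanding in a basis of $U$, we may take $\psi$ scalar. The rule is exact on $\mathcal V_m$, so we may also take $\psi\perp\mathcal V_m$. By Cramer's rule, $\mathcal I_m[\psi]$ is the ratio of the determinants of $(\psi,\phi_2,\dots,\phi_m)$ and $(\phi_1,\dots,\phi_m)$ evaluated at the nodes. The squared denominator cancels against the density. Andr\'eief's identity then bounds $\E\,\mathcal I_m[\psi]^2$ by the Gram determinant of $\psi,\phi_2,\dots,\phi_m$, which is $\norm{\psi}^2_{L^2_\rho}$.
\end{proof}

\subsection{Dyadic control variates}

Say that $k\ge1$ has \emph{level} $v$ if it is an odd multiple of $h=2^v$. At such an iteration, the control variate for $\nabla g(u_k,\cdot)$ is its quadratic extrapolation from the times $k-h$, $k-3h$ and $k-5h$. These times are multiples of $2h$, so the corresponding expectations were estimated at higher levels. Only the residual has to be integrated. It is described by the polynomial
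\begin{equation}\label{eq:P}
P(z)=1-\tfrac18(15z-10z^3+3z^5)=\tfrac18(1-z)^3(8+9z+3z^2).
\end{equation}
The triple zero at $z=1$ is what preserves acceleration at a constant cost on the low levels.

Put $\sigma=\kappa^{-1/2}$ and $\beta=(1-\sigma)/(1+\sigma)$. Let $\theta=10$ for $\Gq$ and $\theta=10+\log\kappa$ for $\G$. Algorithm~\ref{alg} uses the parameters
\begin{equation}\label{eq:par}
K=\lceil5\sqrt\kappa\log(36\kappa/\epsilon)\rceil,\qquad
m_*=M(2+\log\kappa+\sigma K),\qquad
m_v=M(\theta+5v+3\sigma2^v).
\end{equation}

\begin{algorithm}[ht]
\caption{Accelerated gradient with dyadic control variates (AG-DCV)}\label{alg}
\begin{algorithmic}[1]
\State Set $w_0=u_0=0$ and $G_0=\mathcal I_{m_*}[\nabla g(0,\cdot)]$; for $k<0$ set $u_k=0$ and $G_k=G_0$
\For{$k=1,\dots,K$}
\State $w_k=u_{k-1}-G_{k-1}/L$ and $u_k=w_k+\beta(w_k-w_{k-1})$
\State With $v$ the level of $k$ and $h=2^v$, define
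\[
\psi_k=\nabla g(u_k,\cdot)-\tfrac18\big(15\nabla g(u_{k-h},\cdot)-10\nabla g(u_{k-3h},\cdot)+3\nabla g(u_{k-5h},\cdot)\big)
\]
\State Draw fresh nodes and set $G_k=\mathcal I_{m_v}[\psi_k]+\tfrac18(15G_{k-h}-10G_{k-3h}+3G_{k-5h})$
\EndFor
\State \textbf{Output:} $u_K$
\end{algorithmic}
\end{algorithm}

\begin{remark}
An iteration of level $v$ takes $4m_v$ evaluations. It suffices to keep $(u_k,G_k)$ at the last three multiples of each power of two, so the memory is $O(\log K)$ elements of $U$.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

\subsection{Error recursion}

Let $\xi_k=G_k-\nabla J(u_k)$, let $S$ be the shift $(Sa)_k=a_{k-1}$, and set
\[
r=1+\sigma/4,\qquad \tn{a}^2=\sum_{k=0}^Kr^{2k}\,\E\norm{a_k}^2 .
\]
By Lemma~\ref{lem:ez} and induction, $\tn u$ and $\tn\xi$ are finite. If $a_k=0$ for $k<0$, then $\tn{Sa}\le r\tn a$. We first bound the gradient errors by differences of the iterates, and then bound those differences by the gradient errors.

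\begin{lemma}\label{lem:xi}
Let $\nu=1$ for $\G$ and $\nu=3$ for $\Gq$. Then $\tn\xi\le1+20e^{-\theta}\tn{(I-S)^\nu u}$.
\end{lemma}
\begin{proof}
Let $k$ have level $v$, and put $h=2^v$ and $\eta_k=\mathcal I_{m_v}[\psi_k]-\int\psi_k\,d\rho$. By \eqref{eq:P},
\[
P(z^h)=(1-z)^\nu\sum_{0\le j<5h}\pi_jz^j\qquad\text{with}\qquad\sum_j|\pi_j|\le10h^3 .
\]
For $\nu=1$, this writes $\psi_k$ as a combination of gradient increments between consecutive iterates. For quadratic $g$, we have $\psi_k=A(\cdot)(P(S^h)u)_k$. Since $e_m$ is a seminorm, Assumption~\ref{as:reg} gives in both cases
\[
e_{m_v}(\psi_k)\le e^{-\lambda_{m_v}}\sum_j|\pi_j|\,\norm{((I-S)^\nu u)_{k-j}} .
\]
Let $\eta^{(v)}$ equal $\eta$ at the times of level $v$ and vanish elsewhere. Lemma~\ref{lem:ez}, applied conditionally on the past, and Minkowski's inequality yield
\[
\tn{\eta^{(v)}}\le10h^3r^{5h}e^{-\lambda_{m_v}}\tn{(I-S)^\nu u}.
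\]

The sequence $\tilde\xi_k=\xi_k-\xi_0$ vanishes for $k\le0$. Since $P(1)=0$, it satisfies $(P(S^h)\tilde\xi)_k=\eta_k$ at the times of level $v$. Let $X_v$ be the norm $\tn\cdot$ of its restriction to the multiples of $2^v$, so that $X_v=0$ when $2^v>K$. Splitting into even and odd multiples gives
\[
X_v\le X_{v+1}+\tfrac72r^{5h}X_{v+1}+\tn{\eta^{(v)}}\le5r^{5h}X_{v+1}+\tn{\eta^{(v)}} .
\]
We iterate, and use $r^{10}\le e^{3\sigma}$, $\lambda_{m_v}>\theta+5v+3\sigma2^v$ and $40e^{-5}<1/2$:
\[
X_0\le10\sum_{v\ge0}40^vr^{10\cdot2^v}e^{-\lambda_{m_v}}\tn{(I-S)^\nu u}\le20e^{-\theta}\tn{(I-S)^\nu u}.
\]
Finally, $e_m(\nabla g(0,\cdot))\le2e^{-\lambda_m}$ and $\sum_{k=0}^Kr^{2k}\le5r^{2K}/\sigma$. So the constant sequence $\xi_0$ has norm at most $2\sqrt{5/\sigma}\,r^Ke^{-\lambda_{m_*}}\le1$.
\end{proof}

\begin{lemma}\label{lem:stab}
For $g\in\G$, we have $\tn{u-u^*}\le9\kappa(1+\tn\xi)$ and $\tn{(I-S)u}\le21\kappa(1+\tn\xi)$.
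\end{lemma}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

For quadratic problems, third differences obey a bound that does not involve $\kappa$.

\begin{lemma}\label{lem:stabq}
For $g\in\Gq$, we have $\tn{(I-S)^3u}\le500(1+\tn\xi)$.
\end{lemma}
\begin{proof}
Here $\nabla J(u)=\bar A(u-u^*)$, where $\bar A$ is self-adjoint with spectrum in $[\sigma^2,1]$. Fix a realization and continue the iteration with $\xi_k=0$ for $k>K$. Set $B(z)=z(1+\beta-\beta z)$ and $\chi_a(z)=1-(1-a)B(z)$. The series $u(z)=\sum_{k\ge0}u_kz^k$ and $\xi(z)=\sum_{k\ge0}\xi_kz^k$ satisfy
\begin{equation}\label{eq:gen}
(1-z)^3u(z)=B(z)\chi_{\bar A}(z)^{-1}\big[(1-z)^2\bar Au^*-(1-z)^3\xi(z)\big].
\end{equation}
For $a\in[\sigma^2,1]$, the discriminant of $\chi_a$ is $4(1-a)(\sigma^2-a)/(1+\sigma)^2\le0$. Hence $\chi_a(z)=(1-\zeta z)(1-\bar\zeta z)$, where
\[
\operatorname{Re}\zeta\ge0,\qquad|\zeta|^2=(1-a)\beta,\qquad|1-\zeta|^2=\chi_a(1)=a.
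\]
Since $r^2\beta\le1$, both $f_1=|1-\zeta z|$ and $f_2=|1-\bar\zeta z|$ lie in $[a/2,2]$ for $|z|\le r$. In particular, $\chi_{\bar A}^{-1}$ is holomorphic near this disc.

Let $|z|=r$, and label the roots so that $\operatorname{Im}\zeta\cdot\operatorname{Im}z\ge0$. Then $\operatorname{Re}(\zeta z)\le r\operatorname{Re}\zeta$, so
\[
f_1\ge|1-r\zeta|\ge\sqrt a-\sigma/4\ge\sqrt a/2 .
\]
Also $|1-z|\le f_i+2\sqrt a$ for $i=1,2$. This gives $|1-z|\le5f_1$ and $|1-z|^2\le2f_2^2+8a\le20f_2$. Therefore
\[
|1-z|^3\le100|\chi_a(z)|,\qquad a|1-z|^2\le40|\chi_a(z)|,\qquad|B(z)|\le5 .
\]
Apply these bounds to \eqref{eq:gen} through the spectral theorem. Parseval's identity on $|z|=r$, followed by taking expectations, gives $\tn{(I-S)^3u}\le200+500\tn\xi$.
\end{proof}

\subsection{Convergence and computational work}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:spaces}(a) and \eqref{eq:range}, Algorithm~\ref{alg} satisfies $\E\norm{u_K-u^*}^2\le\epsilon^2R^2$. Its number of evaluations is at most
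\[
C\big(\sqrt\kappa+\Sigma(N)\big)N\quad\text{on }\Gq,\qquad
C\big(\sqrt\kappa\,M(\log\kappa)+\Sigma(N)\big)N\quad\text{on }\G .
\]
\end{theorem}
\begin{proof}
Since $20\cdot500\,e^{-10}<1/2$, Lemmas~\ref{lem:xi}--\ref{lem:stabq} give $\tn\xi\le1+\frac12(1+\tn\xi)$ in both cases. Thus $\tn\xi\le3$ and $\tn{u-u^*}\le36\kappa$. As $\log r\ge\sigma/5$, we obtain $(\E\norm{u_K-u^*}^2)^{1/2}\le36\kappa r^{-K}\le\epsilon$.

The number of evaluations is at most $m_*+4K\sum_{2^v\le K}2^{-v}m_v$. By \eqref{eq:range} we have $\sigma K\le16N$, so $m_*\le M(18N)\le CN\Sigma(N)$ by Lemma~\ref{lem:M}. Next,
\[
m_v\le M(3\theta)+M(15v)+M(9\sigma2^v).
\]
The first term is at most $C$ for $\Gq$ and at most $CM(\log\kappa)$ for $\G$. For the second, $\sum_v2^{-v}M(15v)\le C$ because $M$ grows polynomially. For the third,
\[
\sum_{2^v\le K}2^{-v}M(9\sigma2^v)\le2+\sum_{\lambda_m\le9\sigma K}\ \sum_{v:\,9\sigma2^v\ge\lambda_m}2^{-v}\le2+18\sigma\,\Sigma(144N).
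\]
Multiplying by $4K\le64N/\sigma$ and applying Lemma~\ref{lem:M} completes the proof.
\end{proof}

\section{Lower complexity bound}\label{sec:lower}

We show that a successful run of any algorithm contains quadrature rules for many time windows. The rule for a window uses only parameters queried in that window, and is exponentially accurate in its length. Each weight is a product of two factors, one determined by each endpoint. As a result, the Gram matrices of these rules form a block triangular matrix whose rank is at most the number of evaluations. We first bound the rank of such matrices from below.

\subsection{A rank estimate}

\begin{proposition}\label{prop:rank}
Let $\Delta\ge8$, let $\mu_1,\dots,\mu_m>0$, and put $\Theta=\diag(e^{-\mu_a})$. Let $H=(H_{k,l})_{k,l=0}^{K-1}$ be a real matrix of $m\times m$ blocks such that
\[
H_{k,l}=0\quad(k<l),\qquad\norm{H_{k,l}-\Theta}\le e^{-\Delta(k-l)}\quad(k\ge l),
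\]
in the spectral norm. Then
\[
\rank H\ge\frac{K\Delta}{3072}\sum_{a:\ \Delta/4\le\mu_a\le K\Delta/32}\frac1{\mu_a}.
\]
\end{proposition}
\begin{proof}
The matrix $Z=(2^{l-k}H_{k,l})$ has the same rank as $H$. Let $S$ be the lower block shift, and set $D=I-S/2$ and $\Lambda=D^{-1}(I\otimes\Theta)$. The blocks of $\Lambda$ are $2^{l-k}\Theta$ for $k\ge l$. Summing over block diagonals gives $\norm{D^{-1}}\le2$, $\norm{Z-\Lambda}\le2$ and $\norm Z\le4$. Write the nonzero singular values of $Z$ as $4e^{-z_j}$, with $z_j\ge0$.

Fix a \emph{scale} $x\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $x\le K\Delta/4$. Put
\[
h=2x/\Delta,\qquad b=\lfloor K/(2h)\rfloor\ge K\Delta/(8x),\qquad\nu(x)=\#\{a:\mu_a\le x/4\}.
\]
The first three steps below prove that
\begin{equation}\label{eq:scale}
\sum_{j:\,z_j\le x}(2z_j+4\Delta)\ \ge\ \tfrac14\,b\,\nu(x)\,x .
\end{equation}

\paragraph{Truncation and conjugation.}
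Let $F$ be obtained from the singular value decomposition of $Z$ by keeping the terms with $z_j\le x$, and let $\varrho=\rank F$. Let $W$ be block diagonal with blocks $\exp\big(\frac\Delta2\dist(k,2h\mathbb Z)\big)I$. For any matrix $V$ write $V_\pm=W^{\pm1}VW^{\mp1}$.

The exponents in $W$ lie in $[0,x]$, so $\norm{(Z-F)_\pm}\le e^x\cdot4e^{-x}=4$. They change by $\Delta/2$ from one block to the next, so $\norm{(Z-\Lambda)_\pm}\le\sum_{j\ge0}e^{-\Delta j/2}\le2$ and $\norm{D_\pm}\le e^{\Delta/2}$. Since $D_\pm\Lambda_\pm=\Lambda_\pm D_\pm=I\otimes\Theta$, it follows that
\begin{equation}\label{eq:conj}
\norm{F_\pm-\Lambda_\pm}\le6,\qquad
\max\{\norm{D_\pm},\ \norm{D_\pm F_\pm},\ \norm{F_\pm D_\pm}\}\le1+6e^{\Delta/2}\le e^\Delta .
\end{equation}

\paragraph{Large singular values of $F_+$.}
Take the block rows $(2i+1)h$ and the block columns $2i'h$ of $\Lambda_+$, for $0\le i,i'<b$. This submatrix is $e^x2^{-h}(I-4^{-h}S_b)^{-1}\otimes\Theta$, where $S_b$ is the $b\times b$ lower shift. As $2^{-h}\ge e^{-x/4}$, at least $b\nu(x)$ of its singular values are at least $e^{x/2}/2$. By \eqref{eq:conj} and $x\ge8$, at least $b\nu(x)$ singular values of $F_+$ are at least $e^{x/2}/2-6\ge e^{x/4}$. In particular, \eqref{eq:scale} is trivial if $\varrho=0$.

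\paragraph{Comparison of volumes.}
For a matrix $V$ of rank $\varrho$, let $\vol V$ be the product of its nonzero singular values. By the Cauchy--Binet formula, $(\vol V)^2$ is the sum of the squared $\varrho\times\varrho$ minors of $V$. Each squared minor is the product of the corresponding minors of $V_+$ and $V_-$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(\vol V)^2\le\vol V_+\cdot\vol V_- .
\end{equation}
We apply this to $V=DFD$. On one side, $\norm{D^{-1}}\le2$ gives
\[
\vol V\ge4^{-\varrho}\vol F=\exp\Big(-\sum_{z_j\le x}z_j\Big).
\]
On the other side, let $F_\pm=\sum_{j\le\varrho}s_jp_jq_j^T$ be a singular value decomposition. Then $s_jD_\pm p_j=D_\pm F_\pm q_j$ and $s_jD_\pm^Tq_j=(F_\pm D_\pm)^Tp_j$. By \eqref{eq:conj}, both $D_\pm p_j$ and $D_\pm^Tq_j$ have norm at most $e^\Delta\min\{1,s_j^{-1}\}$. Since $V_\pm=\sum_js_j(D_\pm p_j)(D_\pm^Tq_j)^T$, Hadamard's inequality gives
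\[
\vol V_\pm\le\prod_{j\le\varrho}s_j\,\norm{D_\pm p_j}\,\norm{D_\pm^Tq_j}\le e^{2\Delta\varrho}\prod_{j\le\varrho}\min\{s_j,s_j^{-1}\}.
\]
Hence $\vol V_-\le e^{2\Delta\varrho}$ and, by the previous step, $\vol V_+\le e^{2\Delta\varrho-b\nu(x)x/4}$. Substituting in \eqref{eq:cs} proves \eqref{eq:scale}.

\paragraph{Summation over scales.}
Divide \eqref{eq:scale} by $x$ and sum over all scales. Each $j$ contributes at most $\sum_{x\ge z_j}2z_j/x+\sum_x4\Delta/x\le12$ to the left side, so
\[
12\rank H\ge\frac{K\Delta}{32}\sum_x\frac{\nu(x)}x .
\]
If $\Delta/4\le\mu_a\le K\Delta/32$, some scale lies in $[4\mu_a,8\mu_a]$. The index $a$ then contributes at least $1/(8\mu_a)$ to the last sum.
\end{proof}

\subsection{A random quadratic problem}\label{sec:inst}

Assume \eqref{eq:range}, and fix a number of evaluations $n$ and a failure probability $\delta>0$. Set
\[
q=1-\frac3{\sqrt\kappa}\ge\frac12,\qquad\tau=\frac q{1+q^2}\le\frac12,\qquad
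T=\Big\lfloor\frac{\sqrt\kappa N}{24}\Big\rfloor\ge\frac{\sqrt\kappa N}{48}\ge\frac N8,\qquad m=M(N).
\]
Let $c_1=1$ and $c_a=e^{-\lambda_a}/a$ for $a\ge2$. Define $\bk(y)=(c_a\phi_a(y))_{a\le Qm}\in\R^{Qm}$. Its mean is the first unit vector $\be$.

Choose mutually orthogonal finite-dimensional subspaces $U_0,\dots,U_T$ of $U$, where $U_0$ is spanned by a unit vector $x_0$. The other dimensions are chosen successively in Lemma~\ref{lem:haar}. Identify $\R^{Qm}\otimes U_{t-1}$ isometrically with a fixed subspace $E_t\subset U_t$. Let $O_1,\dots,O_T$ be independent Haar-distributed orthogonal maps of $U_1,\dots,U_T$. Define
\[
X(y)v=O_t(\bk(y)\otimes v)\qquad(v\in U_{t-1},\ 1\le t\le T),
\]
and let $X(y)$ vanish on the orthogonal complement of $U_0\oplus\dots\oplus U_{T-1}$. With $\Pi_T$ the orthogonal projector onto $U_T$, put $g(u,y)=\frac12\inp{A(y)u}u-\inp bu$, where
\[
A(y)=\tfrac14\Big(I-\tau\big(X(y)+X(y)^T+q\Pi_T\big)\Big),\qquad b=\tfrac14(1-q)(1-\tau q)x_0 .
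\]
Finally, define unit vectors $x_t=O_t(\be\otimes x_{t-1})\in U_t$.

\begin{lemma}\label{lem:inst}
Every realization of $g$ belongs to $\Gq$, and $u^*=(1-q)\sum_{t=0}^Tq^tx_t$.
\end{lemma}
\begin{proof}
We have $\norm{X(y)}\le\norm{\bk(y)}$, and therefore
\begin{equation}\label{eq:Abound}
\norm{A(y)}\le\tfrac14\big(\tfrac32+\norm{\bk(y)}\big).
\end{equation}
Since $\E\norm{\bk(Y)}^2\le2$, the right side has $L^2_\rho$ norm at most $1$. Write $X(y)=\sum_ac_a\phi_a(y)X_a$, where $\norm{X_a}\le1$. Then $e_j(A(\cdot)v)^2\le\sum_{a>j}c_a^2\norm v^2\le e^{-2\lambda_j}\norm v^2$ for all $j\ge1$.

The mean Hessian is $\bar A=\frac14(I-\tau(X_1+X_1^T+q\Pi_T))$. If $v_t$ denotes the component of $v$ in $U_t$, then
\[
\inp{(X_1+X_1^T+q\Pi_T)v}v\le\sum_{t=1}^T\big(\norm{v_{t-1}}^2+\norm{v_t}^2\big)+\norm{v_T}^2\le2\norm v^2 .
\]
So the spectrum of $\bar A$ is bounded below by $(1-2\tau)/4\ge(1-q)^2/8\ge1/\kappa$. The identities $X_1x_{t-1}=x_t$, $X_1^Tx_t=x_{t-1}$ and $\tau(q+q^{-1})=1$ give $\bar Au^*=b$ for the stated $u^*$, and $\norm{u^*}\le1$. Since $b$ does not depend on $y$, Assumption~\ref{as:reg} also holds at $u^*$.
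\end{proof}

Run an arbitrary algorithm with $n$ evaluations on $g$. Denote its queries by $(v_i,y_i)$, put $v_{n+1}=\hat u$, and let $v_{t,i}$ be the component of $v_i$ in $U_t$. We measure its progress in $U_t$ by
\[
d_t(j)=e^{t/T}\dist\big(x_t,\ \spn\{v_{t,i}:i\le j\}\big),\qquad0\le j\le n+1 .
\]

\begin{lemma}\label{lem:haar}
The dimensions of the $U_t$ can be chosen, independently of the algorithm, so that with probability at least $1-\delta$ the following holds for all $1\le t\le T$ and $1\le j\le n+1$:
\begin{equation}\label{eq:layer}
e^{(t-1)/T}\dist\big(\be\otimes x_{t-1},\ \spn\{\bk(y_i)\otimes v_{t-1,i}:i<j\}\big)\le d_t(j).
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$, and condition on the seed and on all $O_{t'}$ with $t'\ne t$. Write $O=O_t$ and $p_i=\bk(y_i)\otimes v_{t-1,i}\in E_t$. The $i$-th answer is determined by the query, $Op_i$ and $O^Tv_{t,i}$. We reveal these two vectors in full after each query.

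When $v_j$ is chosen, the revealed data specify exactly the restriction of $O$ to
\[
F_j=\spn\{p_i,\ O^Tv_{t,i}:i<j\},\qquad\dim F_j\le2n .
\]
Each query is a function of the earlier data. By invariance of Haar measure and induction on $j$, the restriction $O:F_j^\perp\to(OF_j)^\perp$ is therefore conditionally a uniformly distributed isometry.

If $v_{t,j}\in OF_j$, set $\zeta_j=0$. Otherwise, let $\zeta_j$ be the image under $O^T$ of the normalized component of $v_{t,j}$ orthogonal to $OF_j$. It is conditionally uniform on the unit sphere of $F_j^\perp$. The nonzero $\zeta_j$ are orthonormal, and with $\Pi$ the orthogonal projector onto $E_t$,
\[
\E\sum_{j\le n+1}\norm{\Pi\zeta_j}^2\le\frac{(n+1)\dim E_t}{\dim U_t-2n}.
\]
Choose $\dim U_t$ so large that, by Markov's inequality, the sum is at most $1-e^{-2/T}$ with probability at least $1-\delta/T$. On that event, $\Xi=\spn\{\zeta_1,\dots,\zeta_{n+1}\}$ satisfies $\dist(w,\Xi)\ge e^{-1/T}\norm w$ for all $w\in E_t$.

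By induction, $O^Tv_{t,1},\dots,O^Tv_{t,j}$ lie in $\spn\{p_i:i<j\}+\Xi$. Since $O^Tx_t=\be\otimes x_{t-1}$ and all $p_i$ lie in $E_t$, we conclude that
\[
\dist(x_t,\spn\{v_{t,i}:i\le j\})\ge e^{-1/T}\dist(\be\otimes x_{t-1},\spn\{p_i:i<j\}).
\]
This is \eqref{eq:layer}. A union bound over $t$ finishes the proof.
\end{proof}

\subsection{From algorithms to quadrature rules}

Call a run \emph{successful} if \eqref{eq:layer} holds for all $t,j$ and $\norm{\hat u-u^*}\le2\epsilon$. We fix a successful run and argue deterministically. Since $q^{-T}\le e^{6T/\sqrt\kappa}\le e^{N/4}$ and $2/(1-q)\le e^{N/2}$, Lemma~\ref{lem:inst} gives
\[
d_T(n+1)\le\frac{2e\,\epsilon}{(1-q)q^T}\le e^{1-N/4}\le e^{-N/8}.
\]
Applying the contraction $\be^T\otimes I$ inside \eqref{eq:layer} gives $d_{t-1}(j-1)\le d_t(j)$. Also $d_t(0)\ge1$. For $0<p\le N/8$, the times $j_t(p)=\min\{j:d_t(j)\le e^{-p}\}$ are therefore well defined, and
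\begin{equation}\label{eq:times}
1\le j_0(p)<j_1(p)<\dots<j_T(p)\le n+1 .
\end{equation}

By Lemma~\ref{lem:M}, there is $C_1\ge4$, depending only on $Q$, such that the numbers $\mu_a=C_1\lambda_{Qa}$ satisfy
\begin{equation}\label{eq:mu}
e^{-\mu_a/2}\,e^{Q\lambda_a}/c_{Qa}\le1/(2a)\qquad\text{for all }a\ge1 .
\end{equation}
Put $f(y)=(e^{-\mu_a/2}\phi_a(y))_{a\le m}$ and $\Theta=\E[f(Y)f(Y)^T]=\diag(e^{-\mu_a})_{a\le m}$.

\begin{lemma}\label{lem:rules}
Fix $1\le t\le T$. In a successful run there are numbers $\gamma_i(p')$, vanishing for $i\ge j_t(p')$, and $\omega_i(p)$, vanishing for $i<j_{t-1}(p)$, such that the matrices
\[
H^t(p',p)=\sum_{i=1}^n\gamma_i(p')\,\omega_i(p)\,f(y_i)f(y_i)^T
\]
satisfy $\norm{H^t(p',p)-\Theta}\le e^{p-p'}$ for all $p,p'\in(0,N/8]$.
\end{lemma}
\begin{proof}
By \eqref{eq:layer} with $j=j_t(p')$, there are coefficients $\gamma_i(p')$ with the stated support such that
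\[
\Big\lVert\be\otimes x_{t-1}-\sum_i\gamma_i(p')\,\bk(y_i)\otimes v_{t-1,i}\Big\rVert\le e^{-(t-1)/T}e^{-p'} .
\]
Since $d_{t-1}(j_{t-1}(p)-1)>e^{-p}$, there is a vector $w(p)\in U_{t-1}$ orthogonal to all $v_{t-1,i}$ with $i<j_{t-1}(p)$, such that $\inp{w(p)}{x_{t-1}}=1$ and $\norm{w(p)}\le e^{(t-1)/T}e^p$. Set $\omega_i(p)=\inp{w(p)}{v_{t-1,i}}$. Pairing the second tensor factor with $w(p)$ gives
\begin{equation}\label{eq:rule}
\Big\lVert\be-\sum_i\gamma_i(p')\omega_i(p)\bk(y_i)\Big\rVert\le e^{p-p'} .
\end{equation}
Define a linear map $\mathcal M:\R^{Qm}\to\R^{m\times m}$ by
\[
\mathcal M(z)_{ab}=e^{-(\mu_a+\mu_b)/2}\sum_{l\le Q\max\{a,b\}}\inp{\phi_a\phi_b}{\phi_l}_{L^2_\rho}\,\frac{z_l}{c_l}.
\]
By Assumption~\ref{as:spaces}(b), $\mathcal M(\bk(y))=f(y)f(y)^T$ for every $y$, and $\mathcal M(\be)=\Theta$. The $c_l$ decrease, so the Cauchy--Schwarz inequality and \eqref{eq:mu} give $|\mathcal M(z)_{ab}|\le\norm z/(4ab)$. The Frobenius norm of $\mathcal M(z)$ is thus at most $\norm z$. Apply $\mathcal M$ to the vector in \eqref{eq:rule}.
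\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:spaces}, there is $c_0>0$, depending only on $Q$, with the following property. Suppose that \eqref{eq:range} holds, that $n<c_0(\sqrt\kappa+\Sigma(N))N$, and that $\delta>0$. Then there is a random $g\in\Gq$ on which every algorithm with $n$ evaluations has $\norm{\hat u-u^*}>2\epsilon R$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Take $g$ from Section~\ref{sec:inst}. By Lemma~\ref{lem:haar}, it suffices to show that a successful run forces $n\ge c_0(\sqrt\kappa+\Sigma(N))N$. By \eqref{eq:times}, $n\ge T\ge\sqrt\kappa N/48$. It remains to prove $n\ge cN\Sigma(N)$.

Put $a_0=\lceil4n/T\rceil\le40n/N$ and $\Delta=2\mu_{a_0}\ge8$. We claim that
\begin{equation}\label{eq:claim}
\sum_{a\ge a_0:\ \mu_a\le N/1024}\frac1{\mu_a}\le C\,\frac nN .
\end{equation}
We may assume that the sum is nonempty. Then $a_0\le m$ and $\Delta\le N/512$. Set $K'=\lfloor N/(8\Delta)\rfloor-1\ge N/(16\Delta)$, and write $j_{t,k}=j_t(k\Delta)$ for $1\le k\le K'+1$.

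\paragraph{Choice of a layer.}
For $1\le t\le T$ and $1\le k\le K'$, the matrix $H^t((k+1)\Delta,k\Delta)$ is within $e^{-\Delta}<e^{-\mu_{a_0}}$ of $\Theta$, so its rank is at least $a_0$. It is a sum of rank-one matrices indexed by $j_{t-1,k}\le i<j_{t,k+1}$. Hence $j_{t,k+1}-j_{t-1,k}\ge a_0$.

Call $(t,k)$ \emph{good} if $j_{t,k}\le j_{t-1,k+1}$. If $(t,k)$ is not good, then
\[
(j_{t,k}-j_{t-1,k})+(j_{t,k+1}-j_{t-1,k+1})\ge j_{t,k+1}-j_{t-1,k}\ge a_0 .
\]
By \eqref{eq:times}, the left side is always nonnegative and its sum over all $(t,k)$ is at most $2nK'$. So at most $2nK'/a_0\le TK'/2$ pairs are not good. Consequently, some $t$ has good indices $k_0<\dots<k_{K-1}$ with $K\ge K'/2\ge N/(32\Delta)$.

\paragraph{Application of the rank estimate.}
For this $t$, set $H_{l,l'}=H^t(k_l\Delta,k_{l'}\Delta)$. If $l<l'$, then $j_{t,k_l}\le j_{t-1,k_l+1}\le j_{t-1,k_{l'}}$, so $H_{l,l'}=0$. If $l\ge l'$, then $\norm{H_{l,l'}-\Theta}\le e^{-\Delta(l-l')}$ by Lemma~\ref{lem:rules}. Moreover,
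\[
H=\sum_{i=1}^n\big(\gamma_i(k_l\Delta)f(y_i)\big)_l\ \big(\omega_i(k_{l'}\Delta)f(y_i)\big)_{l'}^T
\]
has rank at most $n$. Every index $a$ in \eqref{eq:claim} satisfies $a\le m$ and $\Delta/2\le\mu_a\le K\Delta/32$. Since $K\Delta\ge N/32$, Proposition~\ref{prop:rank} proves \eqref{eq:claim}.

\paragraph{Conclusion.}
The indices $a<a_0$ add at most $a_0\le40n/N$ to the sum in \eqref{eq:claim}. Grouping the terms of $\Sigma$ into blocks of $Q$ consecutive indices and using $n\ge N/8$, we get
\[
\Sigma\Big(\frac N{1024C_1}\Big)\le Q+QC_1\sum_{a:\ \mu_a\le N/1024}\frac1{\mu_a}\le C\,\frac nN .
\]
Lemma~\ref{lem:M} now gives $\Sigma(N)\le Cn/N$.
\end{proof}

\section{Optimal complexity}\label{sec:cons}

\subsection{The criterion for linear convergence}

\begin{corollary}\label{cor:main}
Under Assumption~\ref{as:spaces} and \eqref{eq:range}, with constants depending only on $Q$,
\[
\W(\epsilon;\Gq)\asymp\Big(\sqrt\kappa+\sum_{m:\,\lambda_m\le\log(1/\epsilon)}\frac1{\lambda_m}\Big)\log\frac1\epsilon .
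\]
For fixed $\kappa$, the complexity $\W(\epsilon;\G)$ has the same order in $\epsilon$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower} for $\delta=1/2$.
\end{proof}

Table~\ref{tab} lists some cases. Its third row shows that linear convergence can be impossible even when quadrature converges faster than every exponential.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Typical dependence on $y$ & Order of $\lambda_m$ & Order of $\W(\epsilon;\Gq)$\\
\midrule
analytic, $d\ge2$ & $m^{1/d}$ & $\sqrt\kappa N+N^d$\\
analytic, $d=1$ & $m$ & $\sqrt\kappa N+N\log N$\\
entire of exponential type, $d=1$ & $m\log m$ & $\sqrt\kappa N+N\log\log N$\\
entire of slow growth, $d=1$ & $m(\log m)^s$, $s>1$ & $\sqrt\kappa N$\\
\bottomrule
\end{tabular}
\caption{Optimal number of gradient evaluations for Legendre spaces, with $N=\log(1/\epsilon)$.}\label{tab}
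\end{table}

The hard problem in Theorem~\ref{thm:lower} depends on $\epsilon$. The next result removes this dependence. It concerns algorithms that run indefinitely and report an estimate $\hat u_n$ after each evaluation.

\begin{corollary}\label{cor:criterion}
Let Assumption~\ref{as:spaces} hold and fix $\kappa\ge36$.
\begin{enumerate}
\item If $\sum_m1/\lambda_m<\infty$, there are an algorithm and constants $C'>0$ and $\gamma<1$ such that $\E\norm{\hat u_n-u^*}^2\le C'\gamma^nR^2$ for all $n$ and all $g\in\G$.
\item If $\sum_m1/\lambda_m=\infty$, then for every algorithm there is a $g\in\Gq$ for which, almost surely, $\liminf_{n\to\infty}\norm{\hat u_n-u^*}^{1/n}\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\Sigma$ is bounded, so Algorithm~\ref{alg} uses $O(N)$ evaluations. Run it repeatedly, doubling $N$ each time, and report the last completed output.

In the second case, for each integer $j\ge\max\{8,\log\kappa\}$, let $n_j$ be the largest integer strictly below $c_0j\Sigma(j)$. Then $n_j/j\to\infty$. Take independent problems $g_j$ from Section~\ref{sec:inst} with $N=j$, $n=n_j$ and $\delta=2^{-j}/(n_j+1)$. Write $U$ as an orthogonal sum of copies of itself, and set
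\[
g(u,y)=\sum_j4^{-j}g_j(2^ju^{(j)},y).
\]
On the fixed $\rho$-null set where $\sum_{a\ge1}c_a^2\phi_a(y)^2=\infty$, set $g=0$ instead. Elsewhere the Hessian of $g$ is the direct sum of the Hessians of the $g_j$. The minimizer is $(2^{-j}u_j^*)_j$, where $u_j^*$ is the minimizer for $g_j$. The estimates in Lemma~\ref{lem:inst} are uniform in $j$, so $g\in\Gq$.

For $n\le n_j$, the vector $2^j\hat u_n^{(j)}$ is the output of an algorithm for $g_j$ with $n_j$ evaluations, whose seed includes the other summands. With probability at least $1-2^{-j}$, we thus have $\norm{\hat u_n-u^*}>(2e)^{-j}$ for all $n\le n_j$. By the Borel--Cantelli lemma, this holds almost surely for all large $j$. The least $j$ with $n_j\ge n$ is $o(n)$, which gives the claim for the random $g$. By Fubini's theorem, it holds for some fixed realization.
\end{proof}

\subsection{Analytic problems and PDE-constrained optimization}

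Let $\rho$ be uniform on $\Gamma=[-1,1]^d$, and let $\mathcal E\subset\mathbb C^d$ be a bounded open neighborhood of $\Gamma$. Let $\mathcal H$ be the class of quadratic problems satisfying Assumption~\ref{as:cvx} for which $A$ and $b$ extend holomorphically to $\mathcal E$, with $\norm{A(z)}\le L$ and $\norm{b(z)}\le LR$ there.

\begin{corollary}\label{cor:holo}
There is $\epsilon_0>0$ such that, for $\kappa\ge36$ and $\epsilon\le\epsilon_0/\kappa$,
\[
\W(\epsilon;\mathcal H)\asymp
\begin{cases}
\sqrt\kappa\,N+N\log N,&d=1,\\
\sqrt\kappa\,N+N^d,&d\ge2 .
\end{cases}
\]
The implied constants and $\epsilon_0$ depend only on $d$ and $\mathcal E$.
\end{corollary}
\begin{proof}
We use Example~\ref{ex:leg} and let constants depend on $d$ and $\mathcal E$. The set $\mathcal E$ contains a closed Bernstein polyellipse. Hence the Chebyshev coefficients of a bounded holomorphic $\psi$ decay geometrically in the total degree, and $e_m(\psi)\le Ce^{-cm^{1/d}}\sup_{\mathcal E}\norm\psi$. So $\mathcal H$ is contained in the class $\Gq$ defined by $\lambda_m=1+cm^{1/d}$, with $CL$ in place of $L$, and Theorem~\ref{thm:upper} applies.

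Conversely, choose $C_2\ge1$ with $\sup_{\mathcal E}|\phi_a|\le\exp(C_2a^{1/d})$ for all $a$, and take $\lambda_m=C_2m^{1/d}$ in Section~\ref{sec:inst}. Then $\norm{\bk(z)}^2\le2$ on $\mathcal E$. The operator $A$ is a polynomial in $y$, and \eqref{eq:Abound} remains valid for complex arguments. So the hard problems of Theorem~\ref{thm:lower} lie in $\mathcal H$.

For both sequences, $\Sigma(N)\asymp\log N$ if $d=1$ and $\Sigma(N)\asymp N^{d-1}$ if $d\ge2$.
\end{proof}

\begin{remark}
Consider a linear state equation with solution $\mathcal S(y)u+s(y)$ and the tracking functional
\[
g(u,y)=\tfrac12\norm{\mathcal S(y)u+s(y)-z_d}^2+\tfrac\alpha2\norm u^2 .
\]
Its Hessian is $A(y)=\mathcal S(y)^T\mathcal S(y)+\alpha I$. Suppose that the differential operator and the data are holomorphic in $y$, and that the operator is invertible for $y\in\Gamma$. A Neumann series then extends $\mathcal S$ and $s$ to a complex neighborhood of $\Gamma$, so $g\in\mathcal H$ for suitable $\mathcal E$, $L$ and $R$. After rescaling the parameter domain, this covers both control problems of \cite{nrs}, for which $d=1$ and $d=5$. The lower bound concerns the whole class $\mathcal H$; a particular PDE may have further structure that makes it easier.
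\end{remark}

\section{Conclusions}

For quadratic problems with spectral parametric regularity, we have determined the number of gradient evaluations up to a constant, jointly in the tolerance, the condition number and the approximation rates. It is the sum of the deterministic cost $\sqrt\kappa N$ and a cost $N\Sigma(N)$ due to the expectation. In particular, analyticity in the parameter is not enough to recover the linear convergence known for finite sums.

For non-quadratic problems, the bounds match in $\epsilon$ but differ by the factor $M(\log\kappa)$ in the term $\sqrt\kappa N$. We do not know whether this factor is necessary. Our lower bound uses design spaces of very large dimension, and our cost model does not count the sampling of nodes or the spatial discretization.

\appendix

\section{Proof of Lemma~\ref{lem:M}}\label{app:M}

Assumption~\ref{as:spaces}(a) gives $\lambda_{QM(x)}\ge2\lambda_{M(x)}>2x$, so $M(2x)\le QM(x)$. Iterating from $M(1/2)=1$ gives $M(x)\le Q^2x^{\log_2Q}$ for $x\ge1$. Since $m<M(\lambda_m)$, this implies $\log m\le C\lambda_m$.

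For $x\ge1$, each of the $M(x)$ terms of $\Sigma(x)$ is at least $1/x$, so $M(x)\le x\Sigma(x)$. It follows that
\[
\Sigma(2x)\le\Sigma(x)+M(2x)/x\le(1+Q)\Sigma(x)\le Q^2\Sigma(x).
\]
For $x<1$, we have $\Sigma(2x)\le M(2)\le Q^2$.

\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

We use the standard potential for Nesterov's method \cite{nesterov}, with errors treated as in \cite{slb}. Recall that $L=R=1$ and $\alpha=\sigma^2$. Put $z_0=0$ and $z_k=w_{k-1}+(w_k-w_{k-1})/\sigma$, so that $u_k=(w_k+\sigma z_k)/(1+\sigma)$. With $J^*=J(u^*)$, let
\[
\Phi_k=\Big(J(w_k)-J^*+\tfrac{\sigma^2}2\norm{z_k-u^*}^2\Big)^{1/2},\qquad\text{so that }\Phi_0\le1 .
\]

Suppose first that $\xi_k=0$, and set $x=(1-\sigma)z_k+\sigma u_k-u^*$. From $u_k-w_k=\sigma(z_k-u_k)$ we get
\[
z_{k+1}-u^*=x-G_k/\sigma,\qquad(1-\sigma)(u_k-w_k)+\sigma(u_k-u^*)=\sigma x .
\]
Combine the descent inequality at $u_k$ with convexity at $w_k$, weighted by $1-\sigma$, and strong convexity at $u^*$, weighted by $\sigma$. This gives the first line below, and convexity of the squared norm gives the second:
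\begin{align*}
J(w_{k+1})-J^*&\le(1-\sigma)(J(w_k)-J^*)+\sigma\inp{G_k}x-\tfrac{\sigma^3}2\norm{u_k-u^*}^2-\tfrac12\norm{G_k}^2,\\
\tfrac{\sigma^2}2\norm{z_{k+1}-u^*}^2&\le(1-\sigma)\tfrac{\sigma^2}2\norm{z_k-u^*}^2-\sigma\inp{G_k}x+\tfrac{\sigma^3}2\norm{u_k-u^*}^2+\tfrac12\norm{G_k}^2 .
\end{align*}
Adding them yields $\Phi_{k+1}^2\le(1-\sigma)\Phi_k^2$.

An error $\xi_k$ displaces $w_{k+1}$ by $-\xi_k$ and $z_{k+1}$ by $-\xi_k/\sigma$. The function $\sqrt{J-J^*}$ is $2^{-1/2}$-Lipschitz, because $\norm{\nabla J}^2\le2(J-J^*)$. In general, therefore, $\Phi_{k+1}\le e^{-\sigma/2}\Phi_k+\norm{\xi_k}$.

Since $u_k$ is a convex combination of $w_k$ and $z_k$, we have $\norm{u_k-u^*}\le\sqrt{2\kappa}\,\Phi_k$. Using $r\le e^{\sigma/4}$,
\[
r^k\norm{u_k-u^*}\le\sqrt{2\kappa}\Big(e^{-\sigma k/4}+r\sum_{0\le i<k}e^{-\sigma(k-1-i)/4}\,r^i\norm{\xi_i}\Big).
\]
Now $\sum_{k\ge0}e^{-\sigma k/4}\le5/\sigma$ and $r\le5/4$, so Young's convolution inequality gives $\tn{u-u^*}\le9\kappa(1+\tn\xi)$. The second bound follows from $\tn{(I-S)u}\le(1+r)\tn{u-u^*}$.

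\end{document}
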